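\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}

\def\x{{\bf x}}\def\y{{\bf y}}\def\w{{\bf w}}\def\z{{\bf z}}
\def\uu{{\bf u}}\def\vv{{\bf v}}\def\av{{\bf a}}\def\1{{\bf 1}}
\def\RR{\mathbb{R}}\def\cN{\mathcal{N}}\def\cT{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{NP-hardness for Gaussian matrices at the $\ell_q$-optimization thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

For under-determined Gaussian linear systems with sparse solutions, Stojnic's lifted threshold bounds indicate that $\ell_q$ minimization, $0<q<1$, outperforms $\ell_1$ minimization. They leave open whether the minimization can be carried out efficiently. Known NP-hardness results do not decide this, because they use specially constructed matrices. We prove that, for every fixed $q$ and every undersampling ratio, $\ell_q$ minimization is NP-hard for almost every Gaussian matrix. With probability tending to one, a single such matrix with $n$ columns encodes all exact cover instances of size $n^{\Omega(1)}$ through the right-hand side alone. The reduction is non-uniform, uses integer signals with polylogarithmically many digits, and survives arbitrary preprocessing of the matrix.

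We also locate the onset of hardness. The optimal value associated with a given sparse vector is trivial to compute up to the strong threshold of the matrix. For every $\epsilon>0$, it becomes NP-hard once $\epsilon n$ more nonzero components are allowed. The same transition occurs at the sectional threshold when the support is fixed.

\vspace*{0.2in} \noindent {\bf Index Terms: $\ell_q$-minimization; strong and sectional thresholds; random matrices; NP-hardness}.

\section{Introduction}

Consider the linear system
\begin{equation}
A\x=\y,\qquad \y=A\tilde{\x},\label{eq:system}
\end{equation}
where $A$ is $m\times n$ and $\tilde{\x}$ is $k$-sparse, that is, has at most $k$ nonzero components. We work in the linear regime $m=\lfloor\alpha n\rfloor$ with $\alpha\in(0,1)$ fixed. The matrix $A$ is \emph{standard Gaussian}, meaning that its entries are independent $N(0,1)$ variables.

The usual way to recover $\tilde{\x}$ is to minimize $\|\x\|_1$ subject to (\ref{eq:system}). This linear program succeeds for $k$ proportional to $n$ \cite{CRT}, and the admissible proportions are studied in \cite{Donoho,St09}. They fall short of what a search for the sparsest solution achieves, but that search is NP-hard for general matrices \cite{Nat}. The nonconvex $\ell_q$ objectives lie between the two. Our subject is the cost of minimizing them for the random matrices on which their recovery guarantees are proved.

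\section{$\ell_q$-minimization}

Fix $q\in(0,1)$ and write
\begin{equation}
\phi(\x)=\sum_i|\x_i|^q,\qquad
\Phi_A(\tilde{\x})=\min\{\phi(\x):A\x=A\tilde{\x}\}.\label{eq:lq}
\end{equation}
We say that (\ref{eq:lq}) \emph{fails on} a set $S$ if some $\tilde{\x}$ supported on $S$ is not the unique minimizer. Let $k_{str}(A)$ be the largest $k$ such that it fails on no set of size $k$. Let $k_{sec}(A)$ be the largest $k$ such that it does not fail on the last $k$ coordinates. The strong and sectional thresholds $\beta_{str}^{(q)}$ and $\beta_{sec}^{(q)}$ describe how large $k_{str}(A)/n$ and $k_{sec}(A)/n$ are with overwhelming probability. We work directly with the two integers, so we need no information about their limits.

Lower bounds on these thresholds were given by Wang, Xu and Tang \cite{WXT} and by Stojnic \cite{StLq,StLift}. The lifted bounds of \cite{StLift} approach $\alpha/2$ as $q\to0$. That paper assumes that (\ref{eq:lq}) can be solved, and offers its bounds as a reason to look for fast solvers.

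Ge, Jiang and Ye \cite{GJY} proved that (\ref{eq:lq}) is strongly NP-hard when the matrix is part of the input. Related lower bounds appear in \cite{Nat,CGWY,ZWJ,LMW}. Bruck and Naor \cite{BN} and Micciancio \cite{Mic} showed that decoding remains hard for certain fixed codes and lattices, even after preprocessing. In all these works the reduction designs the matrix, so none excludes a fast solver for Gaussian matrices. The closest result for random matrices that we know is due to Gupte, Vafa and Vaikuntanathan \cite{GVV}. Under lattice assumptions, they prove hardness of noisy sparse regression for essentially isotropic Gaussian designs in a regime with many solutions. We treat (\ref{eq:lq}) itself, at every $\alpha$, and assume only that NP does not have polynomial-size circuits.

\begin{definition}
An \emph{evaluator} for $A$ on a class of vectors is a Boolean circuit with the following property. Given any integer vector $\tilde{\x}$ in the class with $\|\tilde{\x}\|_\infty\le\exp(\log^7n)$, it returns $\Phi_A(\tilde{\x})$ with error at most $1$.
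\end{definition}

The circuit may depend on $A$ arbitrarily. It receives $\tilde{\x}$, from which it can compute $\y$ to any polynomial number of digits. Hence a polynomial-time algorithm that accurately finds the optimal value, or a minimizer, from $(A,\y)$ gives evaluators of polynomial size.

Up to sparsity $k_{str}(A)$ small evaluators exist trivially, since $\Phi_A(\tilde{\x})=\phi(\tilde{\x})$. We prove that, for almost every $A$, evaluation at sparsity $k_{str}(A)+\epsilon n$ is NP-hard (Theorem \ref{thm:str} and Corollary \ref{cor:str}). The same holds for vectors supported on the last $k_{sec}(A)+\epsilon n$ coordinates (Theorem \ref{thm:sec} and Corollary \ref{cor:sec}).

The underlying statement is unconditional. Let $\nu$ be the largest multiple of $3$ not exceeding $n^{q/150}$, and let $\cT$ consist of all three-element subsets of $\{1,\dots,\nu\}$. An \emph{exact cover} is a family of triples that partitions $\{1,\dots,\nu\}$. Deciding whether a given $E\subseteq\cT$ contains one is NP-complete \cite{GJ}.

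\begin{definition}\label{def:hard}
A set $S$ is \emph{hard} for $A$ if there are integer vectors $\x^{(0)}$ and $\x^{(e)}$, $e\in\cT$, supported on $S$, and reals $\sigma_0,\sigma_1$, such that the following holds. For every $E\subseteq\cT$, the vector $\x(E)=\x^{(0)}+\sum_{e\in E}\x^{(e)}$ satisfies $\|\x(E)\|_\infty\le\exp(\log^7n)$ and
\[
\Phi_A(\x(E))\ \begin{cases}\le\sigma_0+\sigma_1|E|&\text{if $E$ contains an exact cover},\\
\ge\sigma_0+\sigma_1|E|+3&\text{otherwise}.\end{cases}
\]
\end{definition}

The construction rests on the fact that the derivative of $|t|^q$ vanishes at infinity. A very large component can be adjusted almost for free, which in effect projects its column out of $A$. There are exponentially many sets of columns to project out, and one of them leaves an approximate copy of any prescribed small matrix. This resembles the theorem of Altschuler and Yang \cite{AY} that random matrices over a finite field contain every fixed representable minor. Here, however, the prescribed matrix grows with $n$ and unwanted columns cannot be deleted. We must also force the global minimizer to keep the large components, using signals only slightly denser than the threshold allows.

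Section \ref{sec:sec} develops the construction and applies it to the sectional threshold. Section \ref{sec:str} treats the strong threshold. Section \ref{sec:conc} discusses what remains open.

\section{Hardness at the $\ell_q$-minimization sectional threshold}
\label{sec:sec}

We first collect basic facts and then build a hard set in four steps.

\subsection{Sectional threshold preliminaries}

Throughout, $n$ is large and ``whp'' means with probability $1-o(1)$. We fix $0<\epsilon<\min(\alpha,1-\alpha)/10$ and put $h=\lfloor\epsilon n\rfloor$ and $D=n-m$. Positive constants $c,C$ depend only on $\alpha,q,\epsilon$ and may change between statements. The restriction $\x_I$ is padded with zeros when the context requires it.

Everything in (\ref{eq:lq}) depends on $A$ only through $\cN=\ker A$, a uniformly distributed $D$-dimensional subspace. We may therefore take $\cN$ to be the range of an $n\times D$ standard Gaussian matrix $K$. We write $K_I$ for the rows of $K$ indexed by $I$.

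\begin{theorem}(Null-space characterization \cite{GN})\label{thm:nsp}
Problem (\ref{eq:lq}) fails on $S$ if and only if some nonzero $\w\in\cN$ satisfies $\phi(\w_S)\ge\phi(\w_{S^c})$.
\end{theorem}

We freely use the inequalities
\[
|\phi(\x)-\phi(\x')|\le\phi(\x-\x'),\qquad \|\x\|_1\le\phi(\x)^{1/q},\qquad
\phi(\x_I)\le|I|^{1-q/2}\|\x_I\|_2^q,
\]
as well as
\begin{equation}
\big||a+t|^q-|a|^q\big|\le|a|^{q-1}|t|\qquad(a\ne0).\label{eq:flat}
\end{equation}
We also use that the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. The next estimate is standard too.

\begin{lemma}\label{lem:small}
For each $\eta\in(0,1)$ there is $\kappa=\kappa(\eta)\in(0,1)$ such that an $a\times b$ standard Gaussian matrix $G$ with $b+\eta n\le a\le n$ satisfies
\[
P\big(\|G\|\le3\sqrt n\ \text{ and }\ s_{\min}(G)<\kappa\sqrt n\big)\le8^{-n}.
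\]
\end{lemma}
\begin{proof}
Fix a $\kappa$-net of the unit sphere of size at most $(3/\kappa)^b$. On the stated event, some net point $\uu$ has $\|G\uu\|_2\le4\kappa\sqrt n$. For each point this has probability at most $(4\kappa\sqrt{en/a})^a\le(7\kappa/\sqrt\eta)^a$. The total is at most $(21/\sqrt\eta)^n\kappa^{\eta n}$, which is below $8^{-n}$ for small $\kappa$.
\end{proof}

A union bound over sets of rows shows that, for each fixed $\eta$, the following hold whp.
\begin{itemize}
\item[(K1)] $\|K\|\le3\sqrt n$.
\item[(K2)] For every $\uu$, at most $D+\eta n$ entries of $K\uu$ have modulus below $\kappa(\eta)\|\uu\|_2$.
\item[(K3)] If $|I|\le D-\eta n$, then $s_{\min}(K_I^T)\ge\kappa(\eta)\sqrt n$. Thus $K_I\uu=\vv_I$ always has a solution with $\|\uu\|_2\le\|\vv_I\|_2/(\kappa\sqrt n)$ and $\|K\uu\|_2\le3\|\vv_I\|_2/\kappa$.
\end{itemize}
We use only finitely many values of $\eta$. Property (K1) gives $\phi(K_I\uu)\le3n(|I|/n)^{1-q/2}\|\uu\|_2^q$. Property (K2) with $\eta=\epsilon/2$ gives $\phi(K_I\uu)\ge cn\|\uu\|_2^q$ when $|I|\ge D+h$. Consequently, for all $\w\in\cN$,
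\begin{equation}
\phi(\w_I)\le C(|I|/n)^{1-q/2}\phi(\w)\ \text{ for all }I,\qquad
\phi(\w_I)\ge c\,\phi(\w)\ \text{ if }|I|\ge D+h.\label{eq:spread}
\end{equation}

Call $\z$ \emph{$\gamma$-stable} if
\[
\phi(\z+\w)\ge\phi(\z)+\gamma\phi(\w)\qquad\text{for all }\w\in\cN.
\]
Stability is invariant under scaling $\z$. It also passes to restrictions of $\z$, since
\begin{equation}
\phi(\z_I+\w)-\phi(\z_I)\ge\phi(\z+\w)-\phi(\z).\label{eq:hered}
\end{equation}
Finally, it tolerates small relative changes. The function $f(r)=|r+1|^q-|r|^q$ is continuous, is bounded by $1$ in modulus, and vanishes at $\pm\infty$. Hence
\[
\omega(\delta)=\sup\{|f(\lambda r)-f(r)|:r\in\RR,\ |\lambda-1|\le\delta\}
\]
tends to zero with $\delta$. Suppose that $|\z'_i-\z_i|\le\delta|\z_i|$ outside a set $W$. Writing $|a+t|^q-|a|^q=|t|^qf(a/t)$ gives
\begin{equation}
\phi(\z'+\w)-\phi(\z')\ge\phi(\z+\w)-\phi(\z)-\omega(\delta)\phi(\w)-2\phi(\w_W).\label{eq:pert}
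\end{equation}

The construction uses a deterministic reserve $T$ of $2h$ coordinates. Let $S_0\subseteq T^c$ depend only on $K_{T^c}$, and put $S=S_0\cup T$. Our hypothesis is that recovery fails on $S_0$ when the coordinates in $T$ cost nothing:
\begin{equation}
\phi(K_{S_0}\uu)\ge\phi(K_{S^c}\uu)\quad\text{for some }\uu\ne0.\label{eq:fail}
\end{equation}
This event is independent of $K_T$. We shall show that, whp, it implies that $S$ is hard.

\subsection{Turning a failure into a stable vector}

Assume (\ref{eq:fail}), and consider $\x=(K\uu)_{S_0}$ as a vector in $\RR^{T^c}$. The matrix $K_{T^c}$ is almost surely injective. Thus the coset $\x+K_{T^c}\RR^D$ contains the different point $-(K\uu)_{S^c}$, whose cost is no larger. The coset therefore has a minimizer $\x+K_{T^c}\uu^*$ of $\phi$ with $\uu^*\ne0$. Choose one using $K_{T^c}$ alone, and set
\[
\w^*=K\uu^*,\qquad \z^\circ=\w^*_{S^c}.
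\]
By (\ref{eq:hered}),
\begin{equation}
\phi\big((\z^\circ+\w)_{T^c}\big)\ge\phi(\z^\circ)\qquad\text{for all }\w\in\cN.\label{eq:min}
\end{equation}
Rescale so that $\|\uu^*\|_2=1$. The vector $\z^\circ$ has at least $D$ zeros in $T^c$. Otherwise a nonzero vector of $K_{T^c}\RR^D$ would vanish at all those zeros, and strict concavity along that vector would contradict (\ref{eq:min}).

The minimum in (\ref{eq:min}) may be tied. The independent rows in $T$ break all ties by a constant margin.

\begin{lemma}\label{lem:pin}
Whp, (\ref{eq:fail}) implies that $\z^\circ$ is $c$-stable.
\end{lemma}
\begin{proof}
Put $\eta=\epsilon/3$ and $\kappa=\kappa(\eta)$. For $I\subseteq T^c$ of size $D-\lceil\eta n\rceil$, let
\[
V_I=\{\uu:K_I\uu\in\RR\z^\circ_I\}.
\]
This subspace has dimension at most $\lceil\eta n\rceil+1$ and is independent of $K_T$. Apply Lemma \ref{lem:small} to each set of $h$ rows of $K_T$, restricted to each $V_I$. There are at most $4^n$ choices. So whp, for all $I$ and all $\uu\in V_I$, at least $h$ entries of $K_T\uu$ have modulus at least $\kappa\|\uu\|_2$.

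It suffices to prove $\phi(\z^\circ+K\uu)-\phi(\z^\circ)\ge cn\|\uu\|_2^q$. Dividing both $\z^\circ$ and $\uu$ by $\|\uu\|_2$ preserves (\ref{eq:min}) and every $V_I$, so assume $\|\uu\|_2=1$. Put $\w=K\uu$ and $\z'=\z^\circ+\w$. For a small constant $\xi>0$, let $I^*=\{i\in T^c:|\z'_i|\le\xi\}$.

\emph{Case 1: $|I^*|\ge D-\lceil\eta n\rceil$.} Choose $I\subseteq I^*$ of that size. By (K3), some $\uu'$ with $\|\uu'\|_2\le\xi/\kappa$ satisfies $K_I\uu'=\z'_I$. Then $\uu-\uu'\in V_I$. For small $\xi$, at least $h$ entries of $K_T(\uu-\uu')$ have modulus at least $\kappa/2$. By (K1), at most $144\xi^2n/\kappa^4\le h/2$ entries of $K\uu'$ have modulus above $\kappa/4$. Hence $\phi(\w_T)\ge(h/2)(\kappa/4)^q$. Adding (\ref{eq:min}) proves the claim.

\emph{Case 2: $|I^*|<D-\lceil\eta n\rceil$.} Fix $T'\subseteq T$ of size $\lfloor\eta n/2\rfloor$. The vectors of $\cN$ that vanish on $I^*\cup T'$ form a subspace of dimension at least $\eta n/2$. Let $\vv=K\uu''$ be an extreme point of its intersection with $[-1,1]^n$. At least $\eta n/2$ entries of $\vv$ equal $\pm1$, so $\|\uu''\|_2\ge\sqrt{\eta/2}/3$.

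Let $N\subseteq T^c$ consist of $D$ zeros of $\z^\circ$. By (K2) with $\eta/4$, at least $\eta n/5$ entries of $\vv$ in $N\cup T'$ have modulus at least a constant $c_1>0$. All of them lie in $N$, where $\z'=\w$. By (K1), at most $\eta n/10$ entries of $\w$ have modulus above $\sqrt{90/\eta}$. Thus at least $\eta n/10$ coordinates of $T^c$ satisfy
\[
|\vv_i|\ge c_1,\qquad \xi<|\z'_i|\le\sqrt{90/\eta}.
\]
No coordinate in $T^c$ changes sign between $\z'-\xi\vv/2$ and $\z'+\xi\vv/2$. So every term of $\phi$ on $T^c$ is concave along this segment, and the terms just counted are uniformly strictly concave. Therefore
\[
\phi(\z'_{T^c})\ge\frac12\sum_\pm\phi\big((\z'\pm\xi\vv/2)_{T^c}\big)+cn\ge\phi(\z^\circ)+cn,
\]
where the last step is (\ref{eq:min}).
\end{proof}

We next remove the very small entries of $\z^\circ$.

\begin{lemma}\label{lem:clean}
There is a set $Z\subseteq T^c$ of size $D-h$, depending only on $K_{T^c}$, such that whp (\ref{eq:fail}) implies the following. Some vector $\z$, with support $F_0\subseteq(S\cup Z)^c$, satisfies:
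\begin{itemize}
\item[(i)] $\z$ is $c$-stable, and its nonzero entries have modulus at least $2$;
\item[(ii)] $\z=\w_{S^c}$ for some $\w\in\cN$ with $\|\w\|_\infty\le n^5$;
\item[(iii)] every $\vv\in\RR^n$ agrees outside $S\cup F_0$ with some $\w\in\cN$ such that $\|\w\|_2\le C\|\vv\|_2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $c_0$ be the constant in Lemma \ref{lem:pin}. Choose $\delta>0$ with $\omega(\delta)\le c_0/4$. Using (\ref{eq:spread}), choose $\eta<\epsilon/4$ so that $2\phi(\w_W)\le c_0\phi(\w)/4$ whenever $\w\in\cN$ and $|W|\le5\eta n$. Put $\kappa=\kappa(\eta)$, and choose $\theta\in(0,1)$ with $72\theta^2\le\eta\kappa^2\delta^2$.

One of the intervals $[\theta^{j+1}\kappa,\theta^j\kappa)$, $0\le j<\lceil\theta^{-2}\rceil$, contains at most $\theta^2n$ of the numbers $|\z^\circ_i|$. Let $\tau$ be its right endpoint, which is bounded below by a positive constant. The set $I=\{i\notin S:|\z^\circ_i|<\tau\}$ satisfies
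\[
\|\z^\circ_I\|_2^2\le2\theta^2\tau^2n,\qquad |I|\le D+\eta n,
\]
where the second bound is (K2). Choose $I_0\subseteq I$ of size $\min(|I|,D-\lceil2\eta n\rceil)$. Then $|I\setminus I_0|\le3\eta n+1$.

All zeros of $\z^\circ$ in $T^c$ lie in $S_0\cup I$. Hence $|S_0\cup I_0|\ge D-h$, and we choose $Z$ inside $S_0\cup I_0$. These choices use only $K_{T^c}$. When they cannot be made, let $Z$ be any fixed subset of $T^c$ of the right size. Put $F_0=(S\cup I_0)^c$. Then (iii) follows from (K3).

By (K3), there is $\w'\in\cN$ with $\w'_{I_0}=-\z^\circ_{I_0}$ and $\|\w'\|_2^2\le18\theta^2\tau^2n/\kappa^2$. At most $\eta n$ of its entries have modulus above $\delta\tau/2$. For each $j\in F_0$, (K3) also gives a vector in $\cN$ of norm at most $3/\kappa$ that equals $1$ at $j$ and vanishes on $I_0$. Let $\w''$ be a combination of these vectors with independent coefficients uniform on $[0,n^{-2}]$. Then $\|\w''\|_\infty=o(1)$. Define
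\[
\z=(\w^*+\w'+\w'')_{S^c}.
\]
This vector vanishes on $I_0$. For each $j\in F_0$, the probability that $|\z_j|<n^{-4}$ is at most $2n^{-2}$. Fix coefficients for which none of these events occurs.

By (\ref{eq:hered}), $\z^\circ_{I^c}$ is $c_0$-stable. Outside a set of at most $5\eta n$ coordinates, $\z$ differs from it by relative error at most $\delta$. Thus (\ref{eq:pert}) shows that $\z$ is $c_0/2$-stable. Multiplying by $2n^4$ gives (i) and (ii).
\end{proof}

\subsection{Finding a prescribed matrix}

The next lemma contains the main use of randomness. Parts (b) and (c) say that, once certain coordinates are ignored, $\cN$ behaves like the kernel of a prescribed matrix. Part (a) will allow us to ignore those coordinates.

\begin{lemma}\label{lem:embed}
Let $Z\subseteq T^c$ have size $D-h$ and depend only on $K_{T^c}$. Let $H$ be a deterministic $r\times s$ matrix with entries in $\{0,1\}$, where $r\le s\le n^{q/50}$. Fix $J\subseteq T$ of size $s$. Whp there are disjoint sets $F_1,\dots,F_p\subseteq T\setminus J$, with $p=O(\log^3n)$, such that the sets $N_l=(T\cup Z)\setminus(F_1\cup\dots\cup F_l)$ satisfy:
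\begin{itemize}
\item[(a)] $\phi(\w_{F_l})\le\frac12\phi(\w_{N_l})$ for all $\w\in\cN$ and $1\le l\le p$;
\item[(b)] $\|H\w_J\|_\infty\le n^{-1/22}\|\w_{N_p}\|_1$ for all $\w\in\cN$;
\item[(c)] for each $\av\in\ker H$ there is $\w\in\cN$ with $\w_J=\av$ and $\|\w_{N_p\setminus J}\|_2\le n^{-3/q}\|\av\|_2$.
\end{itemize}
\end{lemma}

The proof uses two facts that follow from the usual restricted isometry arguments \cite{BDDW,CRT}. Call a matrix $Y$ \emph{$k$-regular} if $c\|\av\|_2\le\|Y\av\|_2\le C\|\av\|_2$ for all $k$-sparse $\av$.

\smallskip\noindent\emph{Fact 1.} Let $Y_0,Y_1$ have $b$ rows and at most $n$ columns, and let $1\le k\le b/\log^2n$. Suppose that $Y_0$ is fixed and $k$-regular. Suppose also that, for each unit vector $\vv$, the vector $Y_1\vv$ is centered Gaussian with covariance between $(c/b)I$ and $(C/b)I$. Then $[Y_0,Y_1]$ is $k$-regular, with new constants, with probability at least $1-e^{-c'b}$.

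Indeed, for a fixed $k$-sparse unit vector, the expected squared norm of its image lies between two positive constants. The norm is an $O(b^{-1/2})$-Lipschitz function of a standard Gaussian vector. It therefore lies in a fixed interval $[c_1,C_1]$, with $c_1>0$, except with probability $2e^{-c_2b}$. A union bound over $c_1/(4C_1)$-nets for all supports, of total size $e^{O(k\log n)}=e^{o(b)}$, proves the fact.

\smallskip\noindent\emph{Fact 2.} If $Y$ is $k$-regular, there is $\theta\in(0,1)$, depending only on $q$ and the regularity constants, such that $Y\av=0$ and $|F|\le\theta k$ imply $\phi(\av_F)\le\phi(\av)/3$.

To see this, split $\av$ into blocks $\av^0,\av^1,\dots$ of $k$ entries in decreasing order of modulus. Then
\[
\|\av^0\|_2\le\frac Cc\sum_{i\ge1}\|\av^i\|_2\le\frac Cck^{1/2-1/q}\sum_{i\ge0}\phi(\av^i)^{1/q}\le\frac Cck^{1/2-1/q}\phi(\av)^{1/q}.
\]
It follows that $\phi(\av_F)\le(C/c)^q\theta^{1-q/2}\phi(\av)$.

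\begin{proof}[Proof of Lemma \ref{lem:embed}]
\emph{Step 1: a fresh Gaussian matrix.} Condition on $K_{T^c}$. By (K1) and (K3), we may assume that the eigenvalues of $\Sigma=(K_ZK_Z^T)^{-1}$ lie in $[c/n,C/n]$. The space $K_T(\ker K_Z)$ is a uniformly distributed $h$-dimensional subspace of $\RR^T$. Let $M=K_TK_Z^+$, where $+$ denotes the pseudoinverse. This matrix is independent of that subspace and has independent $N(0,\Sigma)$ rows.

Enlarging the probability space, write the subspace as $\ker B$, where $B$ is an $h\times2h$ standard Gaussian matrix independent of $M$. A vector on $T\cup Z$ extends to an element of $\cN$ exactly when
\begin{equation}
B\w_T-BM\w_Z=0.\label{eq:check}
\end{equation}
Subscripts on $B$ will select columns. Whp the singular values of $B$ lie in $[c\sqrt n,C\sqrt n]$.

\emph{Step 2: many projections resemble $H$.} Put $R=\lfloor n^{1/10}\rfloor$ and $L=\lfloor\exp(n^{1/4})\rfloor$. Fix sets $F^1,\dots,F^L\subseteq T\setminus J$ of size $h-R$ with pairwise intersections of size at most $3h/4$. They exist because two random such sets violate this bound with probability at most $e^{-cn}$.

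Let the $R$ columns of $Q_i$ be an orthonormal basis for the orthogonal complement of the columns of $B_{F^i}$, chosen as a function of $B_{F^i}$. Fix $j\ne i$ and condition on $B_{F^i}$. The range of $Q_j$ is then uniformly distributed inside the complement of the common columns, which has dimension at least $h/4$. The projection of a column of $Q_i$ onto this range exceeds $Cn^{1/7-1/2}$ in length with probability at most $\exp(-cn^{2/7})$. Hence whp
\begin{equation}
\|Q_i^TQ_j\|\le C\sqrt R\,n^{-5/14}\le n^{-1/4}\qquad\text{for all }i\ne j.\label{eq:orth}
\end{equation}

Let $X^*$ be $\sqrt R\,H$ padded with zero rows to size $R\times s$. Put $X_i=Q_i^TB_J$, and let $\mathcal G_i$ be the event
\[
\|X_i-X^*\|_F\le n^{-3/q}.
\]
Given the columns outside $J$, each $X_i$ is standard Gaussian. Since $\|X^*\|_F^2\le Rs^2\le n^{0.14}$, these events have a common probability
\[
p_0\ge\exp\big(-O(Rs^2+Rs\log n)\big)\ge\exp(-n^{1/5}).
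\]
On (\ref{eq:orth}), stacking $X_i$ and $X_j$ gives $s$ independent Gaussian columns whose covariance is within $n^{-1/4}$ of the identity. On $\mathcal G_i\cap\mathcal G_j$, their density is at most $\exp(O(n^{-1/4}Rs^2))=1+o(1)$ times the standard density. The conditional probability of this intersection is therefore at most $(1+o(1))p_0^2$. Since $Lp_0\to\infty$, Chebyshev's inequality shows that whp at least $Lp_0/2$ of the events occur.

\emph{Step 3: one of these projections is otherwise typical.} Fix $i$. Order the columns of $B$ with $F^i$ first, then $J$, then the rest. Apply Gram--Schmidt to the columns in $F^i$ and append $Q_i$, obtaining an orthogonal matrix $O$. Then
\[
Y=O^TB=\begin{pmatrix}\Gamma&G_1&G_2\\0&X_i&G_3\end{pmatrix}.
\]
By the Bartlett decomposition \cite{Mui}, $\Gamma$ is upper triangular with independent entries. Those above the diagonal are standard normal, and $\Gamma_{jj}^2$ has law $\chi^2_{h-j+1}$. The blocks $G_1,G_2,G_3,X_i$ are standard Gaussian, independent of each other and of $\Gamma$.

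Call $j\ge0$ \emph{early} if $h-R-j\ge\log^4n$. For such $j$, put
\[
d_j=h-j,\qquad b_j=\lfloor(h-R-j)/4\rfloor,\qquad k_j=\lfloor b_j/\log^2n\rfloor.
\]
Write rows $j+1,\dots,j+b_j$ of $Y$ as $Y^{(j)}=[0,\Gamma^{(j)},G^{(j)}]$, where $\Gamma^{(j)}$ is the square diagonal block. Call $i$ \emph{typical} if:
\begin{itemize}
\item the diagonal entries of $\Gamma$ are at least $\sqrt R/2$, and all other entries of $Y$ outside $X_i$ have modulus at most $\log n$;
\item $s_{\min}(G_3^T)\ge1$;
\item $[\Gamma^{(j)}/\sqrt{d_j},\,G^{(j)}/\sqrt{b_j}]$ is $k_j$-regular for every early $j$.
\end{itemize}
The first two conditions hold whp by Gaussian tail bounds. The block $\Gamma^{(j)}$ has the singular values of a $d_j\times b_j$ standard Gaussian matrix, and $b_j\le d_j/4$. Fact 1 and a union bound therefore give the third condition whp.

Typicality does not involve $X_i$, so it is independent of $\mathcal G_i$. The expected number of atypical $i$ for which $\mathcal G_i$ occurs is thus $o(Lp_0)$. By Step 2 and Markov's inequality, whp some typical $i$ satisfies $\mathcal G_i$. Select one using $B$ alone.

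Now expose $M$. For a unit vector $\vv$, the vector $YM\vv$ is centered Gaussian with covariance $(\vv^T\Sigma\vv)YY^T$, which lies between $cI$ and $CI$. Hence whp all entries of $YM$ have modulus at most $\log n$. By Fact 1, whp
\begin{equation}
\big[\Gamma^{(j)}/\sqrt{d_j},\ G^{(j)}/\sqrt{b_j},\ -Y^{(j)}M/\sqrt{b_j}\big]\label{eq:block}
\end{equation}
is also $k_j$-regular for every early $j$. Let $\theta$ be the corresponding constant from Fact 2.

\emph{Step 4: the three conclusions.} Cut $F^i$ into consecutive sets $F_1,\dots,F_p$ as follows. If $j$ coordinates have been used and $j$ is early, take the next $\lfloor\theta k_j\rfloor$. Otherwise take all that remain. Each early step uses at least a fraction $c/\log^2n$ of the remaining coordinates, so $p=O(\log^3n)$.

Let $\w\in\cN$, and suppose that $F_l$ starts after an early $j$. In $\w_{N_{l-1}}$, keep the $b_j$ coordinates corresponding to $\Gamma^{(j)}$, which include $F_l$, and multiply the others by $\sqrt{b_j/d_j}\le1$. By (\ref{eq:check}), the result lies in the kernel of (\ref{eq:block}). Fact 2 gives
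\begin{equation}
\phi(\w_{F_l})\le\tfrac13\phi(\w_{N_{l-1}}).\label{eq:third}
\end{equation}
The last set has fewer than $\log^4n$ coordinates. The corresponding rows of $Y\w_T=YM\w_Z$ bound each of them in modulus by $2R^{-1/2}(\log n)\|\w_{N_{p-1}}\|_1$. So (\ref{eq:third}) holds for $l=p$ too. Since $N_{l-1}=F_l\cup N_l$, this proves (a).

The rows of $Y\w_T=YM\w_Z$ containing the first $r$ rows of $X_i$ give $\sqrt R\,\|H\w_J\|_\infty\le(\log n)\|\w_{N_p}\|_1$. This proves (b).

For (c), set $\w_J=\av$ and $\w_Z=0$, and put $-G_3^+X_i\av$ on $T\setminus(F^i\cup J)$. This last vector has norm at most $\|(X_i-X^*)\av\|_2\le n^{-3/q}\|\av\|_2$. Since $\Gamma$ is invertible, $\w_{F^i}$ can be chosen so that (\ref{eq:check}) holds.
\end{proof}

\subsection{Keeping the large components in place}

We place nonzero values on $F_1,\dots,F_p$ at separated scales. A perturbation is then comparable to at most one scale, and property (a) controls that scale.

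\begin{lemma}\label{lem:lock}
Let $\z$ be $c$-stable, with support $F_0$ and nonzero entries of modulus at least $1$. Let $F_0,\dots,F_p$ be disjoint, and put $N_l=(F_0\cup\dots\cup F_l)^c$. Suppose that every $\w\in\cN$ satisfies
\[
\phi(\w_{F_l})\le\tfrac12\phi(\w_{N_l})\quad(1\le l\le p),\qquad \phi(\w)\le\Lambda\phi(\w_{N_p}).
\]
Put $\gamma=\min(c/2,1/(4\Lambda))$. If $\lambda\ge1$ and $\lambda^{q-1}+2n\lambda^{-q}\le\gamma$, then $\z'=\z+\sum_{l=1}^p\lambda^{-2l}\1_{F_l}$ is $\gamma$-stable.
\end{lemma}
\begin{proof}
Let $0\ne\w\in\cN$ and $t=\phi(\w)^{1/q}$. If $t\ge\lambda^{-1}$, every added entry is at most $t/\lambda$. Hence
\[
\phi(\z'+\w)-\phi(\z')\ge(c-2n\lambda^{-q})t^q\ge\gamma t^q.
\]
Otherwise, let $l$ be the largest index in $\{1,\dots,p\}$ with $t<\lambda^{1-2l}$. We split $\phi(\z'+\w)-\phi(\z')$ into three parts.

The entries of $\z'$ on $F_0,\dots,F_{l-1}$ have modulus at least $\lambda t$. By (\ref{eq:flat}) and $\|\w\|_1\le t$, they contribute at least $-\lambda^{q-1}t^q$. The set $F_l$ contributes at least $-\phi(\w_{F_l})$. The entries on $N_l$ are at most $t/\lambda$, so they contribute at least $\phi(\w_{N_l})-2n\lambda^{-q}t^q$. The sum is at least $\frac12\phi(\w_{N_l})-\gamma t^q\ge\gamma t^q$.
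\end{proof}

Assume (\ref{eq:fail}) and the conclusions of Lemmas \ref{lem:clean} and \ref{lem:embed}. By (\ref{eq:spread}), we can split $T^c\setminus(F_0\cup Z)$ into $O(1)$ sets $F$, each satisfying $\phi(\w_F)\le\frac12\phi(\w_{T\cup Z})$ on $\cN$. Put these sets before those of Lemma \ref{lem:embed} and renumber. The final set $N=N_p$ is unchanged. By (a) and (\ref{eq:spread}), the inequalities assumed in Lemma \ref{lem:lock} hold with $\Lambda=C(3/2)^p$.

A small correction lets us produce the resulting measurements from a signal supported on $S$. For $\lambda\ge n$, put $\vv=\sum_l\lambda^{-2l}\1_{F_l}$. Let $\w'\in\cN$ be given for this $\vv$ by Lemma \ref{lem:clean}(iii), so that $\|\w'\|_2=o(1)$. By (\ref{eq:pert}), $\z+\w'_{F_0}$ is still stable with a constant margin, and its entries on $F_0$ have modulus at least $1$. Apply Lemma \ref{lem:lock} to this vector. We can take $1/\gamma$ and $\lambda$ to be $\exp(O(\log^3n))$, and we obtain the $\gamma$-stable vector
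\[
\z'=\z+\w'_{F_0}+\vv
\]
with support $N^c$. Outside $S$ it agrees with $\z+\w'$. By Lemma \ref{lem:clean}(ii), the coset $\z'+\cN$ therefore contains a vector $\x^S$ supported on $S$, with polynomially bounded entries.

Rescale $\z'$ and $\x^S$ by $\lambda^{2p}\big(n(2s/\gamma)^{1/q}\big)^{1/(1-q)}$. Then $\|\x^S\|_\infty\le\exp(O(\log^6n))$. For every $\x'$ supported on $N$, (\ref{eq:flat}) now gives
\begin{equation}
\big|\phi(\z'+\x'+\w)-\phi(\z')-\phi((\x'+\w)_N)\big|\le\frac1n\qquad\text{if }\phi(\w)\le\frac{2s}\gamma.\label{eq:free}
\end{equation}
If $\phi(\x')\le s$, every $\w\in\cN$ minimizing $\phi(\z'+\x'+\w)$ meets this condition, because stability gives
\[
\phi(\z')+s\ge\phi(\z'+\x'+\w)\ge\phi(\z')+\gamma\phi(\w)-s.
\]

\subsection{Encoding exact cover}

It remains to choose $H$. Using all possible triples in one matrix is a device from hardness with preprocessing \cite{BN,Mic}. Pairing variables so that concavity enforces integrality follows \cite{GJY}.

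Take variables $a_e,a'_e$ for $e\in\cT$, and define
\[
H(a,a')=\Big(\big(\textstyle\sum_{e\ni i}a_e\big)_{i\le\nu},\ (a_e+a'_e)_{e\in\cT}\Big).
\]
Here $r=\nu+|\cT|\le s=2|\cT|\le n^{q/50}$. For $E\subseteq\cT$, let $b=\1_E$. Define $\x'(E)$, supported on $J$, by
\[
a_e=\binom{\nu-1}{2}^{-1},\qquad a'_e=b_e-a_e.
\]
Then $H\x'(E)_J=(\1,b)$ and $\phi(\x'(E))\le s$. Put
\[
V(E)=\Phi_A(\x^S+\x'(E))-\phi(\z')=\min_{\w\in\cN}\phi(\z'+\x'(E)+\w)-\phi(\z').
\]

Suppose first that $E$ contains an exact cover. Its indicator $a$, together with $a'=b-a$, gives a zero--one vector $\av^*$ with $H\av^*=(\1,b)$ and $\phi(\av^*)=|E|$. The difference $\av^*-\x'(E)_J$ lies in $\ker H$ and has entries in $[-1,1]$. By Lemma \ref{lem:embed}(c), it extends to $\w\in\cN$ with $\phi(\w_{N\setminus J})\le1/n$. Also $\phi(\w)\le\Lambda(s+1)\le2s/\gamma$. Thus (\ref{eq:free}) gives
\begin{equation}
V(E)\le|E|+2/n.\label{eq:yes}
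\end{equation}

For the converse, put $g=1-2^{q-1}>0$. For $b_e\in\{0,1\}$ and real $t$,
\begin{equation}
|t|^q+|b_e-t|^q\ge b_e+g\operatorname{dist}(t,\{0,b_e\})^q.\label{eq:well}
\end{equation}
For $b_e=1$ and $0\le t\le1/2$, this follows from $(1-t)^q\ge1-t$ and $t\le2^{q-1}t^q$. The other cases are symmetric or immediate.

Suppose that $V(E)\le|E|+g/2$, and let $\w$ attain the minimum. By (\ref{eq:free}),
\[
\phi((\x'(E)+\w)_N)\le|E|+g/2+1/n,
\]
so $\phi(\w_N)\le3s$. Write $(a,a')=(\x'(E)+\w)_J$. Lemma \ref{lem:embed}(b) gives
\[
\|H(a,a')-(\1,b)\|_\infty\le\rho:=n^{-1/22}(3s)^{1/q},\qquad s\rho^q\le3n^{q/25-q/22}=o(1).
\]
Replacing every $a'_e$ by $b_e-a_e$ therefore changes the cost by $o(1)$. By (\ref{eq:well}),
\[
\sum_e\operatorname{dist}(a_e,\{0,b_e\})^q\le1/2+o(1).
\]
In particular, these distances sum to at most $2/3$. Round each $a_e$ to a nearest point of $\{0,b_e\}$. Each rounded sum $\sum_{e\ni i}a_e$ is an integer within $2/3+\rho<1$ of $1$. The rounded vector is thus an exact cover contained in $E$. We have shown that
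\begin{equation}
V(E)>|E|+g/2\qquad\text{if $E$ contains no exact cover}.\label{eq:no}
\end{equation}

Finally, let $\Delta=\lceil n^{2/q}\rceil$. Obtain $\x^{(0)}$ by rounding $\Delta(\x^S+\x'(\emptyset))$ to nearest integers. Let $\x^{(e)}$ be $\Delta$ times the coordinate vector of $a'_e$. All entries of $\x(E)$ are at most $\exp(O(\log^6n))$ in modulus. Rounding changes $\Phi_A$ by at most $n\le\Delta^q/n$. Hence (\ref{eq:yes}) and (\ref{eq:no}) verify Definition \ref{def:hard} with $\sigma_1=\Delta^q$ and $\sigma_0=\Delta^q(\phi(\z')+g/4)$. This proves the following.

\begin{proposition}\label{prop:main}
Let $T$ be a deterministic set of $2h$ coordinates, and let $S_0\subseteq T^c$ depend only on $K_{T^c}$. Whp, (\ref{eq:fail}) implies that $S_0\cup T$ is hard for $A$.
\end{proposition}

We can now state the result for the sectional threshold.

\begin{theorem}(Sectional threshold -- hardness)\label{thm:sec}
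Fix $\alpha,q\in(0,1)$ and $\epsilon_0>0$. Let $A$ be an $\lfloor\alpha n\rfloor\times n$ standard Gaussian matrix. With probability tending to one, there is $k\le k_{sec}(A)+\epsilon_0n$ such that the last $k$ coordinates form a hard set for $A$.
\end{theorem}
\begin{proof}
Take $\epsilon\le\epsilon_0/4$, and let $S^j$ consist of the last $2hj$ coordinates. Apply Proposition \ref{prop:main} with $S_0=S^j$ and $T=S^{j+1}\setminus S^j$, simultaneously for the $O(1)$ values of $j$ with $2hj\le m+2h$. Since $k_{sec}(A)\le m$, these include the least $j$ with $2hj>k_{sec}(A)$. For this $j$, Theorem \ref{thm:nsp} implies (\ref{eq:fail}). Thus $S^{j+1}$ is hard, and $|S^{j+1}|\le k_{sec}(A)+4h$.
\end{proof}

\begin{corollary}(Sectional threshold -- algorithms)\label{cor:sec}
Fix $\alpha,q\in(0,1)$ and $0<\epsilon_0<1-\alpha$. Suppose that, for some constant $C$ and with probability bounded away from zero for all large $n$, the matrix $A$ has an evaluator of size $n^C$ on vectors supported on the last $k_{sec}(A)+\lfloor\epsilon_0n\rfloor$ coordinates. Then ${\rm NP}\subseteq{\rm P/poly}$.
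\end{corollary}
\begin{proof}
For each large $n$, some matrix has both such an evaluator and the hard set of Theorem \ref{thm:sec}. Hard-wire the vectors of Definition \ref{def:hard}. Also hard-wire the numbers $\sigma_0+\sigma_1j+3/2$, $0\le j\le|\cT|$, to within $1/4$. Given $E$, form $\x(E)$, run the evaluator, and compare its output with the number for $j=|E|$. This decides exact cover on $\nu=n^{\Omega(1)}$ elements with a circuit of polynomial size. Smaller instances can be padded with disjoint triples.
\end{proof}

\section{Hardness at the $\ell_q$-minimization strong threshold}
\label{sec:str}

Proposition \ref{prop:main} allows $S_0$ to be random. This lets us reuse it for the strong threshold.

\subsection{Strong threshold preliminaries}

A smallest set on which (\ref{eq:lq}) fails may depend on every row of $K$, including the reserve. We therefore try several reserves.

Fix a large integer $P$, put $\epsilon=1/(2P)$, and choose disjoint sets $T_1,\dots,T_P$ of size $2h$. For each such $T$, let $S_0(T)$ be the lexicographically first smallest subset of $T^c$ satisfying (\ref{eq:fail}). It exists because $T^c$ itself qualifies, and it depends only on $K_{T^c}$.

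\subsection{Bounding the size of a hard set}

By Theorem \ref{thm:nsp}, there are a set $S^*$ of size $k_{str}(A)+1$ and $\w\in\cN$ with $\phi(\w)=1$ and $\phi(\w_{S^*})\ge1/2$. Some reserve $T$ satisfies $\phi(\w_T)\le1/P$.

Enlarge $S^*\setminus T$ by the $\lceil2n/P\rceil$ coordinates outside $S^*\cup T$ where $|\w_i|$ is largest, taking all of them if there are fewer. The cost left outside the enlarged set and $T$ is at most
\[
\tfrac12(1-2/P)\le\phi(\w_{S^*\setminus T}).
\]
So the enlarged set satisfies (\ref{eq:fail}). By minimality of $S_0(T)$,
\begin{equation}
|S_0(T)\cup T|\le k_{str}(A)+3n/P+2.\label{eq:size}
\end{equation}

\begin{theorem}(Strong threshold -- hardness)\label{thm:str}
Fix $\alpha,q\in(0,1)$ and $\epsilon_0>0$. Let $A$ be an $\lfloor\alpha n\rfloor\times n$ standard Gaussian matrix. With probability tending to one, $A$ has a hard set of size at most $k_{str}(A)+\epsilon_0n$.
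\end{theorem}
\begin{proof}
Take $P$ large, with $P>4/\epsilon_0$. By Proposition \ref{prop:main}, whp all $P$ sets $S_0(T_j)\cup T_j$ are hard. One of them satisfies (\ref{eq:size}).
\end{proof}

\begin{corollary}(Strong threshold -- algorithms)\label{cor:str}
Fix $\alpha,q\in(0,1)$ and $\epsilon_0>0$, and consider vectors with at most $k_{str}(A)+\epsilon_0n$ nonzero components.
\begin{itemize}
\item[(i)] If $A$ has evaluators of size $n^{O(1)}$ on this class, with probability bounded away from zero for all large $n$, then ${\rm NP}\subseteq{\rm P/poly}$.
\item[(ii)] Suppose that, with such probability, for every $\delta\in(0,1)$ a circuit of size $(n/\delta)^{O(1)}$ approximates $\Phi_A$ on the same inputs with relative error $\delta$. Then every problem in NP has circuits of quasi-polynomial size.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is proved as Corollary \ref{cor:sec}. On the permitted inputs, $\Phi_A\le n\exp(\log^7n)$. Taking $\delta=\exp(-\log^8n)$ therefore gives evaluators of size $\exp(O(\log^8n))$, and the same reduction proves (ii).
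\end{proof}

\subsection{Special cases}

\subsubsection{$q\to0$}

Some nonzero vector of $\cN$ has at most $m+1$ nonzero entries. Its largest $\lceil(m+1)/2\rceil$ entries carry at least half its cost, so $k_{str}(A)\le m/2$. Evaluation on $\beta n$-sparse vectors is therefore hard for every $\beta>\alpha/2$ and every fixed $q\in(0,1)$. The curve $\beta=\alpha/2$ is also the limit of the lower bounds in \cite{StLift} as $q\to0$.

\subsubsection{$q=1$}

At $q=1$, problem (\ref{eq:lq}) is a linear program and is easy on both sides of its thresholds. Our results apply to every fixed $q<1$, however close to $1$. The strict inequality is used in Lemma \ref{lem:pin}, in the decay of $|a|^{q-1}$, and in the positivity of $g$.

\section{Conclusion}
\label{sec:conc}

Restricting $\ell_q$ minimization to Gaussian matrices does not make it tractable. Unless ${\rm NP}\subseteq{\rm P/poly}$, no polynomial-time solver handles all right-hand sides for even a constant fraction of these matrices. Unlimited preprocessing does not help. For evaluation at a given sparse vector, the change from trivial to NP-hard occurs within $o(n)$ of the strong threshold, or of the sectional threshold when the support is fixed.

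Two questions remain. First, we have not shown that finding $\tilde{\x}$ from $\y$ alone is hard \emph{below} the thresholds. Our instances lie above them and depend on $A$. An efficient decoder could still attain the bounds of \cite{StLift}, but it could not do so by solving (\ref{eq:lq}) in general. Second, our integers have quasi-polynomial magnitude, whereas polynomial magnitude suffices for the designed matrices of \cite{GJY}. Achieving polynomial magnitude here would strengthen the conclusion of Corollary \ref{cor:str}(ii) to ${\rm NP}\subseteq{\rm P/poly}$.

\end{document}
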